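# Logarithmic Coverage for Random Sequences from Nanopore Sequencers with Feedback-Controlled Rewinding

Claude

*Autonomous unpublished manuscript*

## Abstract

Duda, Szpankowski and Grama argued that the uncertainty left by a nanopore sequencer falls exponentially with the number of replicas, so that logarithmically many replicas determine a sequence. They treated insertion-deletion (indel) errors and substitution errors separately. For independent reads with general indel errors, this law is now known to fail. We prove that it holds, for both error modes together, when the sequencer can rewind the strand in response to what it reads.

In our model the sequence is i.i.d. and the channel is known. Each step moves the strand by a hidden i.i.d. amount and returns a noisy reading of one base. The step law is aperiodic, has exponential tails, and has positive mean in the commanded direction. The noise may be arbitrarily strong, provided that different bases have different reading laws. We show that: (i) coverage $O(\ln n)$ reconstructs $n$ bases exactly with high probability, given a known random adapter of length $O(\ln n)$; (ii) at any large constant coverage $c$, with no adapter, the edit error and the equivocation per base of a long sequence are $e^{-\Omega(c)}$; and (iii) both orders are optimal if some two bases have reading laws at finite divergence. Feedback is essential: if the step law takes two consecutive values, every back-and-forth schedule fixed in advance needs coverage $\Omega(\ln^2 n)$.

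## I. Introduction

A nanopore sequencer reads a strand while pulling it through a pore. The strand can stall, skip ahead or slip back, and the measured signal is noisy [5]. The usual remedy is to read every base several times. The basic quantitative question is how much re-reading is needed.

Duda, Szpankowski and Grama [1] studied this question for two channels: a sticky channel, which changes only the lengths of runs, and a substitution channel. An approximate calculation led them to an equivocation of order $ne^{-cd}$ after $c$ replicas, and hence to $c\approx(\ln n)/d$. They did not analyze a channel with both error modes.

Later work on trace reconstruction showed that independent reads do not obey this law once runs can disappear. For a uniform binary sequence and a deletion channel, $\widetilde\Omega(\ln^{5/2}n)$ reads are necessary [10]. A recent superpolynomial worst-case bound [11], planted in a random sequence as in [8], excludes every power of $\ln n$.

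The same paper [1] mentions another way to obtain replicas, namely bi-directional extrusion, and notes that the necessary control was not then available. Back-and-forth scanning of one molecule under real-time feedback has since been demonstrated, although not at single-base resolution [4]. It is not obvious that such control helps. Rewinding is as noisy as advancing, and the controller never learns its position. It must find a weak spot again using only a noisy view of the sequence that it is trying to learn.

We show that feedback restores the logarithmic law at every noise level. For an i.i.d. sequence and the channel of Section III.A, we prove the following.

(i) Coverage $O(\ln n)$ suffices for exact reconstruction, given a known random adapter of length $O(\ln n)$. Every step is counted, including those spent rewinding and searching.

(ii) Without an adapter, a large constant coverage $c$ leaves edit error and equivocation $e^{-\Omega(c)}$ per base of a long sequence.

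(iii) Neither order can be improved if some two bases have reading laws at finite divergence. If the step law takes two consecutive values, a schedule that ignores the readings leaves equivocation at least $e^{-O(\sqrt c)}$ per base, and needs coverage $\Omega(\ln^2n)$ for exact reconstruction.

Thus, with feedback, stalls, skips and backsteps cost only a constant factor more than substitution noise alone. Our constants are large, and we do not optimize them.

## II. Approach

We view the pore as a head that moves along the sequence. The controller chooses the direction of each step, and the channel chooses its length. Four ideas lead to the upper bounds.

*Landmarks.* Suppose the sequence is known up to some site. A known stretch of length $r$ behind that site is a landmark if the readings reveal, with error $e^{-\Omega(r)}$, when the head crosses it. Averaging the readings that follow a landmark gives the next base at cost $e^{O(r^{0.6})}$. A random stretch fails to be a landmark with probability $e^{-\Omega(r)}$. Some sites are therefore very expensive, but the mean cost of a site is bounded.

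*Navigation.* A short landmark is recognizable only from nearby. We use a landmark of scale $2r$ to find one of scale $r$, and dead reckoning between such position fixes. A fix of scale $r$ costs $O(r)$ steps and stays valid for much longer. The whole hierarchy then costs only a constant factor.

*Drafting and proofreading.* One error would corrupt later landmarks. We therefore draft a short block with moderate confidence and proofread it $O(\ln n)$ times. A wrong draft is exposed at its first wrong base, because everything before that base is correct.

*Seeds.* At constant coverage errors are unavoidable, so the protocol must be able to start again from nothing. A long run with a single defect can be certified without prior knowledge, and it then serves as an exact reference point.

## III. Methods

### A. Notation, Model and Results

Let $X=(X_i)_{i\in\mathbb Z}$ be i.i.d. over a finite alphabet $\mathcal A$, with $|\mathcal A|\ge2$ and letter probabilities $p_a>0$. The target is $X^n=X_1\ldots X_n$.

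The head starts at $S_0=0$. At step $t$ the protocol chooses $u_t\in\{+1,-1\}$ from the earlier readings. Then
$$S_t=S_{t-1}+u_t\xi_t,\qquad Y_t\sim W_{X_{S_t}} .$$
The integers $\xi_t$ are i.i.d. copies of $\xi$, independent of $X$, and each reading uses fresh independent noise. The protocol knows $p$, $W$ and the law of $\xi$. It observes the readings $Y_t$ but not the positions. We assume throughout:

* **(A1)** The reading laws $W_a$, $a\in\mathcal A$, are distinct.
* **(A2)** $\mu=E\xi>0$, $Ee^{\theta|\xi|}<\infty$ for some $\theta>0$, and the support of $\xi$ generates the group $\mathbb Z$.

A step with $\xi=0$ is a sticky insertion, one with $\xi\ge2$ deletes bases, and one with $\xi<0$ is a backstep.

A protocol has *coverage* $c$ if it makes at most $cn$ steps. It is *open-loop* if its directions do not depend on the readings. We write $Y$ for all its readings and $\mathrm{ed}$ for edit distance. The letters $\kappa$ and $C$ denote small and large positive constants. They depend only on the model, and on $A$ where it occurs, and may change from line to line.

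**Theorem 1.** *For every $A>0$ there is $C$ such that the following holds for all large $n$. Some protocol of coverage $C\ln n$, which is told the adapter $(X_i)_{-C\ln n\le i\le0}$, outputs $X^n$ with probability at least $1-n^{-A}$.*

**Theorem 2.** *There are $\kappa,c_0>0$ such that the following holds for every $c\ge c_0$ and all $n\ge n_0(c)$. Some protocol of coverage $c$, with no adapter, outputs a word $\hat X$ such that*
$$E\,\mathrm{ed}(\hat X,X^n)\le ne^{-\kappa c},\qquad H(X^n\mid Y)\le ne^{-\kappa c}.$$

**Theorem 3.** *Let $n$ be large and $1\le c\le n$. The following bounds hold even if all letters outside $[1,n]$ are known.*

*(i) Suppose $D_{KL}(W_a\|W_{a'})<\infty$ for some $a\neq a'$. Every protocol of coverage $c$ has $H(X^n\mid Y)\ge ne^{-Cc}$. If $c\le\kappa\ln n$, it outputs $X^n$ with probability at most $1/2$.*

*(ii) Suppose $\xi$ takes two consecutive values with positive probability. Every open-loop protocol of coverage $c$ has $H(X^n\mid Y)\ge ne^{-C\sqrt c}$. If $c\le\kappa\ln^2n$, it outputs $X^n$ with probability at most $1/2$.*

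By (A1), a generic linear combination $g$ of finitely many indicator functions has distinct means $f(a)=\int g\,dW_a$. We normalize it so that $|g|\le1$ and $Ef(X_0)=0$. Put
$$\sigma^2=Ef(X_0)^2>0,\qquad \Delta=\min_{a\ne a'}|f(a)-f(a')|.$$

The protocol knows its *odometer* $O_t=\mu(u_1+\dots+u_t)$, but not the *slip* $M_t=S_t-O_t$. Under any protocol the slip is a martingale whose increments have a uniform exponential moment. Hence, for every stopping time $\tau$,
$$\Pr\Big(\max_{s\le T}|M_{\tau+s}-M_\tau|\ge\lambda\ \Big|\ \text{past}\Big)\le2e^{-\kappa\min(\lambda,\,\lambda^2/T)}.\tag{1}$$
Here the past includes $X$ and the true positions. A *forward run* is a sequence of steps with $u_t=+1$. We write $\Xi_s=\xi_1+\dots+\xi_s$.

### B. Inferring One Base from Mean Readings

Let $\Lambda(\theta)=Ee^{\theta\xi}$ and $\mu_\theta=\Lambda'(\theta)/\Lambda(\theta)$. For small $\theta\ge0$ we have $\Lambda(\theta)\ge e^{\mu\theta}$ and $\mu\le\mu_\theta\le2\mu$. Define
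$$G_\theta(v)=\sum_{s\ge1}\Lambda(\theta)^{-s}\Pr(\Xi_s=v).$$

**Lemma 1.** *Uniformly in small $\theta\ge0$ and in $v\ge1$,*
$$G_\theta(v)=e^{-\theta v}/\mu_\theta+O(e^{-\kappa v}),\qquad G_\theta(-v)=O(e^{-\kappa v}).$$

*Proof.* The function $\Phi(z)=Ez^\xi$ is analytic near the unit circle. By (A2), the only zero of $1-\Phi$ in some annulus $e^{-\kappa}\le|z|\le e^\kappa$ is the simple zero $z=1$. By Rouché's theorem, for small $\theta$ the only zero of $1-\Phi/\Lambda(\theta)$ in this annulus is $e^\theta$. On the boundary of the annulus this function is uniformly bounded away from zero.

For $\theta>0$ and $v\ne0$,
$$G_\theta(v)=\frac1{2\pi i}\oint_{|z|=1}\frac{z^{-v-1}\,dz}{1-\Phi(z)/\Lambda(\theta)}.$$
For positive $v$, move the contour to the outer boundary. The pole contributes $e^{-\theta v}/\mu_\theta$. For negative $v$, move it to the inner boundary, crossing no pole. The case $\theta=0$ follows by monotone convergence. ∎

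We use the following consequence twice. Let a forward run start at $v_0$, and let $L\le v-v_0=O(L)$. Let $\mathcal T$ be a set of times that contains every $t\ge1$ with $|v_0+\mu t-v|<L$. Lemma 1 and (1) give
$$\sum_{t\in\mathcal T}\Pr(S_t=v)=1/\mu+O(e^{-\kappa L}).\tag{2}$$

For a scale $r$, put
$$\epsilon_r=e^{-r^{0.6}},\qquad N_r=\lceil\epsilon_r^{-3}\rceil,\qquad H_r=\lceil70r/\mu\rceil .$$

**Lemma 2.** *Let $r$ be large and let $x$ be any sequence. Let $\nu$ be a nonnegative measure on $[m-32r,\,m-r^{0.6}]$ of mass $|\nu|\ge1/r$. Then $x_m$ can be computed from $\nu$, the letters $x_v$ with $\min\operatorname{supp}\nu-r^{0.6}\le v<m$, and any numbers $z_1,\dots,z_{H_r}$ satisfying*
$$\Big|z_s-\sum_u\nu(u)\,Ef(x_{u+\Xi_s})\Big|\le\epsilon_r.\tag{3}$$

*Proof.* Let $d=\lceil r^{0.55}\rceil$, and let $\theta=j/r$ for an integer $j\in[d,2d]$. Since $\Lambda(\theta)\ge e^{\mu d/r}$,
$$\sum_{s\le H_r}\Lambda(\theta)^{-s}z_s=\sum_{u,v}\nu(u)G_\theta(v-u)f(x_v)+O\big(r\epsilon_r+|\nu|re^{-70d}\big).$$
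Subtract the terms in which $x_v$ is known. By Lemma 1, the remaining terms sum to $\beta_jA_j+O(|\nu|e^{-\kappa r^{0.6}})$, where
$$A_j=\sum_{i\ge0}f(x_{m+i})e^{-ij/r},\qquad \beta_j=\sum_u\frac{\nu(u)e^{-\theta(m-u)}}{\mu_\theta}\ge\frac{|\nu|e^{-64d}}{2\mu}.$$
The number $\beta_j$ is known. So we obtain each $A_j$ with error $O(re^{-6d})$.

Let $T_d$ be the Chebyshev polynomial, and write
$$\Pi(y)=y^d\,\frac{T_d(2e^{1/r}y-1)}{T_d(2e^{1/r}-1)}=\sum_{j=d}^{2d}\pi_jy^j .$$
The Chebyshev recurrence gives $\sum_j|\pi_j|\le8^d$. We have $\Pi(1)=1$, and the denominator is at least $\frac12e^{d/\sqrt r}$. Hence
$$\sum_{i\ge1}|\Pi(e^{-i/r})|\le2re^{-r^{0.05}}.$$
It follows that
$$\sum_j\pi_jA_j=\sum_{i\ge0}f(x_{m+i})\Pi(e^{-i/r})=f(x_m)+o(1).$$
We know the left side with error $O(8^dre^{-6d})=o(1)$. For large $r$ the total error is below $\Delta/2$, which identifies $x_m$. ∎

### C. Landmarks

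#### 1. Matching one block

For an integer $b$, let $B=b^{0.6}$ and $J=\mathbb Z\cap[-B,\mu b+B]$. For readings $y_1,\dots,y_b$ and $i\in J$, let $\gamma_i$ be the sum of $g(y_t)$ over the $t\le b$ with $|i-\mu t|\le B$. We say that $y$ *matches $x$ at $v$* if
$$\sum_{i\in J}\gamma_i^2\le b^{1.7}\qquad\text{and}\qquad\sum_{i\in J}\gamma_if(x_{v+i})\ge\sigma^2b/2 .$$

**Lemma 3.** *(a) A fixed $y$ matches $X$ at $v$ with probability at most $\exp(-\sigma^4b^{0.3}/8)$.*

*(b) With probability tending to one as $b\to\infty$, a forward run from $v$ satisfies $|S_t-v-\mu t|\le B$ for all $t\le b$, and its readings match $X$ at $v$.*

*Proof.* Part (a) is Hoeffding's inequality.

For (b), take $v=0$. The condition on the path holds with probability $1-o(1)$ by (1). Fix such a path. Let $V_j$ count its visits to $j$, and let $V=\sum_jV_j^2$. By transience, $EV\le Cb$.

Given the path, the variables $f(X_j)$ and $g(Y_t)$ have mean zero, and those attached to different sites are independent. Hence $\sum_i\gamma_i^2$ has conditional mean at most $(2B+1)V$.

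Next, $\sum_i\gamma_if(X_i)$ is the sum of $g(Y_t)f(X_i)$ over the pairs $(t,i)$ with $|i-\mu t|\le B$. The terms with $i=S_t$ have total mean $\sigma^2b$ and total variance at most $V$.

The other terms have mean zero. Two of them, $(t,i)$ and $(s,i')$, are uncorrelated unless $\{S_t,i\}=\{S_s,i'\}$. The number of such pairs is at most
$$(2B+1)V+\sum_{|j-j'|\le2B}V_jV_{j'}\le(6B+2)V.$$
Since $B\,EV=O(b^{1.6})$, the inequalities of Markov and Chebyshev finish the proof. ∎

#### 2. Recognizing a stretch

Fix a large constant $b$. For a large scale $r$, put $K=\lfloor r/(48\mu b)\rfloor$ and $\ell=12Kb\le r/(4\mu)$. With a site $m$ we associate the intervals
$$I=[m-30r,\,m-29r),\qquad I^\circ=m-30r+[r/4,\,r/2],\qquad U=[m-31r,\,m-28r].$$

A word of $\ell$ readings *fits* $(x,m,r)$ if $K$ of its subwords of length $b$, taken from left to right, match $x$ at sites $v_1<\dots<v_K$ for which the sets $v_j+J$ are disjoint subsets of $I$.

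Let $q(v)$ be the probability, given $x$, that a forward run of $\ell$ steps from $v$ stays within $r/2$ of $v$ and that its readings fit. We call $(m,r)$ a *landmark* of $x$ if
$$q(v)\ge1-e^{-\eta r}\ \text{ on } I^\circ,\qquad q(v)\le e^{-\eta r}\ \text{ on }[m-49r,\,m-9r]\setminus U.$$
This property depends only on the letters in $[m-50r,m)$.

**Lemma 4.** *The constants $b$ and $\eta>0$ can be chosen so that, for all large $r$, the pair $(m,r)$ is a landmark of $X$ with probability at least $1-e^{-\eta r}$. Moreover, $\Pr(q(v)>e^{-\eta r})\le e^{-\eta r}$ for every $v\notin U$.*

*Proof.* By Lemma 3(a), a fixed word fits with probability at most
$$\binom\ell K\binom rK e^{-K\sigma^4b^{0.3}/8}\le\big(Cb^2e^{-\sigma^4b^{0.3}/8}\big)^K\le e^{-K}$$
when $b$ is large. A run that stays within $r/2$ of a site $v\notin U$ reads no letter of $I$. Thus $Eq(v)\le e^{-K}$ for such $v$.

Now start a forward run at $v\in I^\circ$. Put $\tau_0=0$, and let $\tau_{j+1}$ be the first $t\ge\tau_j+b$ with $S_t-S_{\tau_j}>\mu b+2B$. The gaps $\tau_{j+1}-\tau_j$ are i.i.d. By (1) they have exponential tails, and their mean is at most $2b$ when $b$ is large. The sets $S_{\tau_j}+J$ are disjoint.

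Let $E_j$ be the event of Lemma 3(b) for the $b$ steps after $\tau_j$. Given the path, these events involve disjoint letters and disjoint readings. The conditional probability of $E_j$ depends only on those $b$ steps. So the $E_j$ are i.i.d., and they have probability at least $1/2$ when $b$ is large.

With probability $1-Ce^{-\kappa r}$, all of the following therefore hold:

* at least $K$ of $E_0,\dots,E_{4K-1}$ occur;
* $\tau_{4K}\le\ell$;
* $|S_t-v-\mu t|\le r/8$ for all $t\le\ell$.

In that case the run stays within $r/2$ of $v$, the matched sets lie in $I$, and the readings fit. Thus $E(1-q(v))\le Ce^{-\kappa r}$.

Markov's inequality and a union bound over $O(r)$ sites give the lemma for small $\eta$. ∎

#### 3. Sweeps

A *sweep at $(m,r)$* is a forward run of $t_r+\ell+H_r$ steps, where $t_r=\lfloor22r/\mu\rfloor$. It is *well placed* if it starts within $8r$ of $m-40r$.

Count time from the start of the sweep. For $1\le t\le t_r$, let $F_t$ indicate that $Y_{t+1},\dots,Y_{t+\ell}$ fit $(x,m,r)$. Put
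$$Z_s=\sum_{t=1}^{t_r}F_t\,g(Y_{t+\ell+s}),\qquad1\le s\le H_r .$$

**Lemma 5.** *Let $r$ be large, let $(m,r)$ be a landmark of $x$, and let the sweep be well placed.*

*(a) With probability $1-Ce^{-\kappa r}$, some $F_t$ equals one, and the first such $t$ has $|S_t-(m-30r)|\le2r$.*

*(b) There is a measure $\nu$ on $[m-32r,m-27r]$, of mass at least one, such that*
$$EZ_s=\sum_u\nu(u)Ef(x_{u+\Xi_s})+O(e^{-\kappa r}).$$
*The measure $\nu$ depends only on the letters in $[m-50r,m)$. In particular, it does not depend on the starting site.*

*Proof.* By (1), with probability $1-Ce^{-\kappa r}$ the slip stays within $r/16$ of its initial value throughout the sweep. On this event:

* $S_t\in[m-49r,m-9r]$ for all $t\le t_r$;
* each run of $\ell$ steps stays within $r/2$ of its start;
* the head lands in $I^\circ$ by time $t_r$.

By the strong Markov property, the first landing in $I^\circ$ is followed by a fit, except with probability $e^{-\eta r}$. The expected number of confined fitting runs that start in $[m-49r,m-9r]\setminus U$ is at most $t_re^{-\eta r}$. This proves (a).

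It also shows that $EZ_s$ changes by $O(e^{-\kappa r})$ if we count only confined fitting runs that start in $U$. Let $q(v,u)$ be the part of $q(v)$ that comes from runs ending at $u$. The Markov property gives
$$EZ_s=\sum_{v\in U}\Big(\sum_{t\le t_r}\Pr(S_t=v)\Big)\sum_uq(v,u)Ef(x_{u+\Xi_s})+O(e^{-\kappa r}).$$
Each $v\in U$ lies between $r$ and $20r$ sites ahead of the start. By (2), the bracket is $1/\mu+O(e^{-\kappa r})$. Take $\nu(u)=\mu^{-1}\sum_{v\in U}q(v,u)$. The sites of $I^\circ$ alone give it mass of order $r$. ∎

### D. Exact Reconstruction at Logarithmic Coverage

In this section all scales are powers of two. Let $r_0$ be a large constant scale. Let $R$ be the scale in $[C_1\ln n,\,2C_1\ln n)$, where $C_1$ is any sufficiently large constant, depending on $A$.

Let $\rho(m)$ be the least scale $r\in[r_0,R/2]$ such that $(m,r')$ is a landmark for all scales $r'\in[r,R/2]$. If there is none, put $\rho(m)=R/2$. The *weight* of $m$ is
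$$w(m)=\rho(m)N_{\rho(m)}.$$
It depends only on the $50R$ letters before $m$, and it is always at most $n^{o(1)}$. By Lemma 4,
$$Ew(m)\le r_0N_{r_0}+\sum_{r>r_0}2rN_re^{-\eta r/2}=:C_0<\infty .\tag{4}$$

Call $x$ *regular* if $(m,R)$ and $(m,R/2)$ are landmarks for all $0\le m\le n$, and $\sum_{m=1}^nw(m)\le2C_0n$. The first condition is controlled by Lemma 4. For the second, apply Hoeffding's inequality in each residue class modulo $50R$. Together they give
$$\Pr(X\text{ is not regular})\le n^{-A-1}.\tag{5}$$
Theorem 1 therefore follows from the next statement.

**Proposition 6.** *Let $x$ be regular. Suppose that the protocol is told $x$ on $[-50R,0]$, and that the head starts at an unknown site within $3R$ of $0$. Then $x_1\ldots x_n$ can be found in $Cn\ln n$ steps with probability at least $1-n^{-A}/2$.*

#### 1. One pass

A *pass* works on a block of at most $R$ consecutive sites, beginning at $m_0$. It uses a *reference*, which is the current guess for $x$, to compute fits, landmarks and the measures $\nu$. Each site $m$ of the block has a scale $\rho_m\in[\rho(m),R/2]$, determined by the reference before $m$.

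For each $m$ in turn, the pass makes $N_{\rho_m}$ sweeps at $(m,\rho_m)$, called *probes*. It averages their statistics $Z_s$ and applies Lemma 2. The result is its *vote* for $x_m$.

To place its sweeps, the protocol keeps estimates $\hat M_r$ of the slip. A sweep at $(m,r)$ is *aimed* with an estimate $\hat M$ by first moving until
$$|O_t+\hat M-(m-40r)|\le\mu.$$
A sweep of scale $r<R$ is aimed with $\hat M_{2r}$. A sweep of scale $R$ is aimed with the latest value of $\hat M_R$, which is initially $0$.

A *homing sweep* at $(m,r)$ sets $\hat M_r=m-30r-O_t$, where $t$ is its first time with $F_t=1$. If there is no such time, it uses its first step. In every case $\hat M_r$ differs by $O(r)$ from the estimate that aimed the sweep.

The *age* of an estimate is the sum of the scales of all sweeps made since it was set. An estimate of scale $r<R$ is *old* once its age is at least $r^{5/4}$. The estimate of scale $R$ is old once its age is at least $8R$. At the start of a pass all estimates count as missing.

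Before a probe at $(m,\rho_m)$, the protocol does the following.

1. It discards the estimates of scale at most $\rho_m$.
2. It finds the largest $r\in[2\rho_m,R]$, if any, whose estimate is missing or old.
3. It makes homing sweeps of scales $r,r/2,\dots,2\rho_m$. These are at site $m$, except that scale $R$ always uses site $m_0$.

The *parent* of a sweep is the homing sweep that set its aiming estimate.

**Lemma 7.** *(a) A pass always takes $O(R+\sum_m\rho_mN_{\rho_m})$ steps.*

*(b) Let $x$ be regular, and let the reference be correct before $m_0$. The probability that a given sweep of scale $R$ is well placed and the next one is not is at most $Ce^{-\kappa R}$.*

*(c) Suppose also that the reference is correct before $m$, and that the first sweep of the pass is well placed. Given the past, the vote for $x_m$ is wrong with probability at most $\exp(-\kappa\rho_m^{3/4})+1/n$.*

*Proof.* (a) Let $P$ be the total scale of the probes, and $\Sigma$ the total scale of all sweeps. A chain of homing sweeps that starts at scale $r$ has total scale at most $2r$.

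The first chain costs at most $2R$. Any other chain that starts at a missing estimate starts at the scale of the preceding probe, so these chains cost at most $2P$ in all. At most $\Sigma/r^{5/4}$ chains start at an old estimate of scale $r<R$, and at most $\Sigma/(8R)$ start at an old estimate of scale $R$. Therefore
$$\Sigma\le3P+2R+\Sigma\Big(\frac14+\sum_{r>r_0}2r^{-1/4}\Big).$$
The sum is over powers of two. For large $r_0$ the bracket is at most $1/2$, and so $\Sigma\le6P+4R$.

Consider two consecutive sweeps, of scales $r$ and $r'$. Their aiming estimates differ by $O(r+r')$, because each stored estimate was obtained from the one above it. Their sites differ by at most one, or by at most $R$ if one of the scales is $R$. So travel between them takes $O(r+r')$ steps. This proves (a).

(b) By the same count and the age rule, a sweep begins within $O(r^{5/4})$ steps of the start of its parent, if the parent has scale $r<R$. It begins within $O(R)$ steps if the parent has scale $R$.

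Suppose that a parent of scale $r$ is well placed, is made at a landmark, and uses correct reference letters. By Lemma 5(a), except with probability $Ce^{-\kappa r}$, its estimate is within $2r$ of the slip at the moment of the fit. Suppose further that the slip stays within $r/4$ of its value at the start of the parent. Then the child starts within $2r+r/2+\mu\le4r$ of its target, so it is well placed. By (1),
$$\Pr(\text{parent well placed, child not})\le\begin{cases}Ce^{-\kappa r^{3/4}},&r<R,\\ Ce^{-\kappa R},&r=R.\end{cases}\tag{6}$$
This gives (b).

(c) The list of sweeps up to the vote at $m$ is determined by $x$. Each of them is made at a landmark, by regularity and the definition of $\rho$. The pass has at most $n$ sweeps of scale $R$. By (b), they are all well placed except with probability $1/n$.

Trace a probe at $m$ back through its parents to the first sweep of scale $R$ that is reached. We meet one sweep of each scale. Summing (6) over these scales and over the $N_{\rho_m}$ probes, the additional probability that some probe is misplaced is at most
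$$CN_{\rho_m}\exp(-\kappa\rho_m^{3/4}).$$

Each $Z_s$ is $O(\rho_m)$. By Azuma's inequality, its average over the probes is within $\epsilon_{\rho_m}/2$ of the average of its conditional means. This holds for all $s$ at once, except with probability $\exp(-e^{\kappa\rho_m^{0.6}})$. If all probes are well placed, Lemma 5(b) then gives (3), and the vote is correct.

Since $N_r=e^{O(r^{0.6})}$ and $\rho_m\ge r_0$, part (c) follows for large $r_0$. ∎

#### 2. Drafting and proofreading

*Proof of Proposition 6.* Take $r_0$ so large that the bound in Lemma 7(c) is at most $1/10$. Let $r_1$ be the least scale above $(\ln\ln n)^{3/2}$. The protocol works in rounds. Let $m_0$ be the first site not yet accepted.

*Drafting.* Make one pass with $\rho_m=\max(\rho(m),r_1)$, appending each vote to the reference as it is produced. The block always contains $m_0$. A further site $m\le n$ is added as long as the total weight of the block stays at most $R$. This rule can be applied, because $w(m)$ is computed from the reference before $m$.

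*Proofreading.* Make $\lceil C_2\ln n\rceil$ passes over the block, with the draft as reference and $\rho_m=\rho(m)$. Accept the block if, at every site, a majority of the votes agree with the draft. Otherwise discard it.

The protocol is cut off after $Cn\ln n$ steps, so it makes fewer than $n^2$ sweeps. Its first sweep is well placed except with probability $Ce^{-\kappa R}$, by (1). By Lemma 7(b), with probability $1-n^{-A-1}$ no sweep of scale $R$ is misplaced while all accepted letters are correct. We stop the analysis if such a misplacement occurs.

Suppose that the accepted letters are correct. Until its first wrong vote, the drafting pass coincides with a pass whose reference is $x$. So the draft is wrong with probability at most
$$R\big(e^{-\kappa r_1^{3/4}}+1/n\big)=o(1).$$

If the draft is wrong, let $m$ be its first wrong site. Each proofreading pass votes for the true $x_m$ with conditional probability at least $9/10$. For large $C_2$, the draft is therefore accepted with probability at most $n^{-A-3}$. Hence, with probability $1-n^{-A-1}$, no wrong block is ever accepted. The same bound shows that a correct draft is accepted with probability $1-o(1)$.

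It remains to count steps. Since $r_1N_{r_1}=o(\ln n)$, Lemma 7(a) bounds the cost of a round by $C(R+w(m_0))\ln n$, even if its draft is wrong.

The correct blocks are determined by $x$. Let them start at $m_1<m_2<\cdots$. For every block but the last, its weight plus the weight of the next site exceeds $R$. So there are at most $1+4C_0n/R$ blocks, and
$$\sum_i(R+w(m_i))\le Cn.$$
Each term of this sum is at most $n^{o(1)}$. Given the past, the number of rounds spent on a block is dominated by a geometric variable of mean two. A Chernoff bound gives a total cost of $O(n\ln n)$, except with probability $\exp(-n^{1-o(1)})$. ∎

### E. Reconstruction at Constant Coverage

#### 1. Starting without an adapter

Let $a$ and $a'$ be the letters with the largest and second largest values of $f$, and put $\delta=f(a)-f(a')$. A *defect* is a site $v$ with $x_v\ne a$, and its *deficit* is $f(a)-f(x_v)$. The total deficit of a set of defects is $\delta$ if the set consists of one letter $a'$. Otherwise it differs from $\delta$ by at least $\Delta$.

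Fix an integer $k$ with $p_a^{k-23}\le e^{-2}p_{a'}^2$. For a large integer $L$, the *seed* is the word
$$a^{(k+10)L}\;a'\;a^{(k+10)L}\;(a')^{2L}.$$
Let $p_*\le e^{-2L}$ be its probability, and put $N=\lceil p_*^{-3}\rceil$. Let $R$ be the scale of Section III.D for length $N$ and $A=3$, and put $r=2R$. Then $\ln N=\Theta(L)$ and $L\le R=O(L)$.

**Lemma 8.** *There is a protocol of at most $\sqrt N$ steps that, with probability $1-Ce^{-L/2}$, outputs $X_z\ldots X_{z+50R}$ for some $z$ within $C\sqrt N$ of its starting site.*

*Proof.* **Laps.** A *lap* from a site $v_0$ has *center* $z_0=v_0+(k+6)L$. With $t_1=\lceil(2k+20)L/\mu\rceil$, it makes $t_1+\lfloor L/\mu\rfloor+H_r$ forward steps.

Let $t^*$ be the first $t\le t_1$ such that the next $\lfloor L/\mu\rfloor$ values of $g(Y)$ have average below $f(a)-\delta/2$. If there is none, put $t^*=t_1$. The lap ends by rewinding until the odometer is within $\mu$ of $O_{t^*}-(2k+16)L$. A lap takes $O(L)$ steps.

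Call a time $t\ge1$ *outer* if $5L\le|v_0+\mu t-z_0|\le(k+6)L$. Call it *inner* if $|v_0+\mu t-z_0|\le7L$. Neither condition depends on $v_0$. The lap records
$$D_{\rm out}=\sum_{t\text{ outer}}(f(a)-g(Y_t)),\qquad D_{\rm in}=\sum_{t\text{ inner}}(f(a)-g(Y_t)),$$
$$Z_s=\sum_{t\text{ inner}}(f(a)-g(Y_t))\,g(Y_{t+s}),\qquad 1\le s\le H_r.$$

The two *wings* of $z_0$ are the intervals of sites at distance between $6L$ and $(k+5)L$ from it. We call $z_0$ *framed* if both wings are free of defects. Its *defect set* is then the set of defects between the wings.

By (1) and (2), the means of the recorded statistics, given $X$ and $v_0$, satisfy the following.

* $ED_{\rm out}\ge0$ always, and $ED_{\rm out}\ge\Delta/(2\mu)$ if $z_0$ is not framed.
* If $z_0$ is framed, $\mu ED_{\rm in}$ equals the total deficit of its defect set, up to $O(e^{-\kappa L})$.
* If that set is one letter $a'$ at a site $z$, then $EZ_s=(\delta/\mu)Ef(X_{z+\Xi_s})+O(e^{-\kappa L})$.

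**Attempts.** An *attempt* consists of $N_r$ consecutive laps. It takes at most $\tau=\lceil CLN_r\rceil=e^{o(L)}$ steps. Put $\epsilon'=\epsilon_r/r^2$. The attempt is accepted if the averages over its laps satisfy
$$\bar D_{\rm out}\le2\epsilon',\qquad|\mu\bar D_{\rm in}-\delta|\le\Delta/4 .$$
After a rejected attempt, the protocol makes $10\tau$ forward steps, ignores their readings, and tries again. It makes at most $\lceil L/p_*\rceil$ attempts. In all, this takes $e^{o(L)}/p_*\le\sqrt N$ steps.

By (1) and Azuma's inequality, the following hold for all attempts, except with probability $e^{O(L)}\exp(-e^{\kappa L^{0.6}})$:

* an attempt stays within $2\mu\tau$ of its start;
* each move between attempts advances by between $5\mu\tau$ and $20\mu\tau$;
* each recorded average is within $\epsilon'$ of the average of its conditional means.

We assume these events from now on.

**An accepted attempt is correct.** Suppose two framed centers have different defect sets. Then a defect of one lies beyond the wings of the other. Some wing of the first is therefore disjoint from both wings of the second. For a given pair of centers, this has probability at most $p_a^{3(k-1)L}$.

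There are $e^{o(L)}/p_*$ pairs of centers that are within reach of the search and within $4\mu\tau$ of each other. The probability that any of them is such a pair is at most
$$e^{o(L)}p_a^{(k-23)L}p_{a'}^{-2L}\le e^{-L}.$$
Outside this event, all framed laps of any one attempt have the same defect set.

In an accepted attempt, the bound on $\bar D_{\rm out}$ shows that only a fraction $O(\epsilon')$ of the laps are not framed. These laps change the average conditional means of $D_{\rm in}$ and $Z_s$ by $O(L\epsilon')=o(\epsilon_r)$. The bound on $\bar D_{\rm in}$ then shows that the common defect set is one letter $a'$, at some site $z$.

All other letters within $L$ of $z$ equal $a$. The averages $\bar Z_s$ satisfy (3), with $\nu$ a point mass $\delta/\mu$ at $z$. Applying Lemma 2 successively to $m=z+L+1,\dots,z+50R$ gives the required word. Only positions relative to $z$ are needed for this.

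**Some attempt is accepted.** Suppose a seed has its isolated $a'$ at $z$, and a lap has $|z_0-z|\le3L$. Then $z_0$ is framed, its defect set is $\{z\}$, and $ED_{\rm out}=O(e^{-\kappa L})$.

With probability $1-Ce^{-\kappa L}$, three things hold in this lap. The slip stays within $L/4$ of its initial value. The forward run visits $z$ at most $L/(5\mu)$ times. Every moving average used to define $t^*$ is within $\delta/4$ of its mean given the path.

Let $z_1=z+(k+10)L$ be the last letter $a$ of the seed. On the event just described,
$$z_1-5L/4\le v_0+\mu t^*\le z_1+L/2 .$$
The next center is then again within $3L$ of $z$. Since $N_r=e^{o(L)}$, an attempt whose first center is $z$ is accepted with probability at least $1/2$.

Each attempt begins at least $\mu\tau$ sites beyond every site whose readings have been used. Given the path and the used readings, a seed therefore has its isolated $a'$ at the first center with probability $p_*$. So all attempts are rejected with probability at most $(1-p_*/2)^{L/p_*}\le e^{-L/2}$, apart from the exceptional events above. ∎

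#### 2. Proof of Theorem 2

A *stage* begins at some site $P$ and runs Lemma 8. Put $v=z+50R$. The protocol now knows the letters on $[v-50R,v]$, and it must find them again.

By (5) and Lemma 4, with probability $1-O(1/N)$ the following holds for every $v$ within $N$ of $P$. The sequence shifted by $v$ is regular for length $N$, and the landmark $(v,R)$ has $q\le e^{-\eta R}$ at all sites outside its interval $U$ that lie within $N$ of $P$.

The protocol rewinds $\lceil N^{2/3}\rceil$ steps. It then runs forward, for at most $3N^{2/3}$ steps, until the readings first fit $(X,v,R)$. As in Lemma 5(a), that fit starts in $U$, except with probability $CNe^{-\kappa R}=O(1/N)$. Dead reckoning then brings the head within $3R$ of $v$, except with probability $Ce^{-\kappa R}$. Finally, Proposition 6 gives $X_{v+1}\ldots X_{v+N}$.

Thus a stage takes at most $T=\lceil CN\ln N\rceil$ steps and outputs a word of length $N$. With probability $1-Ce^{-L/2}$, this word is within edit distance $C\sqrt N$ of $X_{P+1}\ldots X_{P+N}$.

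Pad each stage so that it has exactly $T$ backward steps and $T+\lceil N/\mu\rceil$ forward steps. We may draw the forward and backward step lengths from two separate i.i.d. lists. The starting sites $P_0=0,P_1,\dots$ of successive stages are then independent of $X$, and
$$E|P_j-P_{j-1}-N|\le C\sqrt{N\ln N}.$$
Each stage uses fresh noise. So the guarantee above holds for every stage, whatever happened in earlier ones.

Run $\lceil n/N\rceil$ stages, concatenate their outputs, and truncate to length $n$. Shifting a window of $X$ by $i$ sites costs at most $2|i|$ edits. Applying this at each stage boundary gives
$$E\,\mathrm{ed}(\hat X,X^n)\le C\lceil n/N\rceil\big(Ne^{-L/2}+\sqrt{N\ln N}\big)+2N .$$
For large $n$ this is at most $\varepsilon n$, with $\varepsilon=Ce^{-L/2}$. The coverage is at most $C'L$, so we take $L=\lfloor c/C'\rfloor$.

At most $\binom nj^2|\mathcal A|^j$ words of length $n$ are at edit distance $j$ from $\hat X$. With $h_2$ the binary entropy function, concavity gives
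$$H(X^n\mid Y)\le\ln(n+1)+n\big(2h_2(\varepsilon)+\varepsilon\ln|\mathcal A|\big).$$
Both claims follow. ∎

### F. Fundamental Lower Bounds

We condition on all letters outside $[1,n]$, and we include any randomness of the protocol in $Y$.

Let $\omega\ne\omega'$ be words of the same length. Cut $[1,n]$ into $\bar n=\lfloor n/|\omega|\rfloor$ cells of that length. Suppose $x$ has $\omega$ in cell $i$. Let $P$ be the law of $Y$ under $x$, and let $Q$ be its law after this $\omega$ is replaced by $\omega'$.

**Lemma 9.** *Suppose that for each such $x$ and $i$ there is a law $P'$ with $\|P-P'\|_{TV}\le\beta_i(x)$ and $D_{KL}(P'\|Q)\le d_i(x)$. Let $\bar\beta$ and $\bar d$ be the means of these bounds, for uniform $i$ and for $X$ conditioned to have $\omega$ in cell $i$. Assume $\bar\beta\le1/16$, and put*
$$\Gamma=\bar n\Pr(\omega)\Pr(\omega')\,e^{-16(\bar d+1)}.$$
*Then $H(X^n\mid Y)\ge\Gamma/2$. As $\Gamma\to\infty$, the probability of exact reconstruction is at most $1/4+o(1)$.*

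*Proof.* Let $\lambda=16(\bar d+1)$, and let $E$ be the event $dQ/dP<e^{-\lambda}$. Then $Q(E)\le e^{-\lambda}$. The data processing inequality gives $P'(E)\le(d_i+\ln2)/\lambda$. Hence the mean of $P(E)$ is at most $1/8$.

Call a cell *ambiguous* if it contains $\omega$ and its event $E$ fails. For an ambiguous cell, the posterior odds of the modified sequence against the true one are at least $o=\Pr(\omega')e^{-\lambda}$.

The equivocation is at least the sum, over cells, of the entropy of the cell given $Y$ and all other letters. That sum is at least
$$\tfrac78\,\bar n\Pr(\omega)\ln(1+o)\ge\Gamma/2.$$

Now let $\Gamma\to\infty$. With high probability, $(1+o(1))\bar n\Pr(\omega)$ cells contain $\omega$. By Markov's inequality, at least $\bar n\Pr(\omega)/3$ of them are ambiguous with probability $3/4-o(1)$. The true sequence then has posterior probability at most $3/\Gamma$. The probability that a decoder is correct while the truth has such a posterior is at most $3/\Gamma$. ∎

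#### 1. Proof of Theorem 3(i)

Take $\omega=a$, $\omega'=a'$ and $P'=P$. Let $V_i$ count the readings taken at site $i$. Revealing the path can only increase the divergence, so the chain rule gives
$$D_{KL}(P\|Q)\le D_{KL}(W_a\|W_{a'})\,E_xV_i .$$
Since $\sum_iV_i\le cn$, we get $\bar d\le cD_{KL}(W_a\|W_{a'})/p_a$. Thus $\Gamma\ge ne^{-Cc}$, and Lemma 9 applies. ∎

#### 2. Proof of Theorem 3(ii)

For distinct letters $a,a'$ and a large integer $h$, take
$$\omega=a^h\,a'\,a^{h+1},\qquad\omega'=a^{h+1}\,a'\,a^h.$$
Fix the schedule, and extend it by $h'=\lfloor h/(20E|\xi|)\rfloor$ steps. The path $S$ is independent of $X^n$.

Fix a cell, let $z$ be the site of $a'$ in $\omega$, and let $x'$ be the modified sequence. We have $x'_{v+1}=x_v$ when $|v-z|\le h$, and $x'_v=x_v$ when $|v-z|>1$. We construct a path $S'$ that equals $S+1$ near $z$ and equals $S$ far from $z$. The law $P'$ will be that of the readings of $x'$ along $S'$.

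**Switches.** Initially the offset $S'-S$ is zero. When the offset is zero and $|S_t-z|\le h/3$, we start a *switch* that raises it to one. When it is one and $|S_t-z|\ge2h/3$, we start a switch that lowers it to zero. A switch occupies the next $h'$ steps. Switches do not overlap, and none starts after the original schedule ends.

At least half of the steps of a switch have one common direction. Let $j_1,j_2$ be two consecutive values of $\xi$, ordered so that changing $j_1$ to $j_2$ in that direction moves the offset as required. Among those steps, choose uniformly one of length $j_1$, if there is one, and change its length to $j_2$.

If none of those steps has length $j_1$ afterwards, *abort* and make no further changes. A switch aborts with probability at most $Ce^{-\kappa h}$. With this rule, the starting times of the switches are stopping times of $S'$.

**Divergence.** Let $n_1,n_2$ count the lengths $j_1,j_2$ among those steps after the change. The modified steps have density
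$$\frac{n_2\Pr(\xi=j_1)}{(n_1+1)\Pr(\xi=j_2)}+\mathbf 1\{n_1=0\}$$
with respect to unmodified ones.

This density is always $O(h)$. If $n_1$ is at least half its mean, the density differs from one by
$$O\big((|n_1-En_1|+|n_2-En_2|+1)/h\big).$$
So its variance is $O(1/h)$, and each switch contributes $O(1/h)$ to the divergence.

Let $V_i$ be the time that $S$ spends in cell $i$. An upward switch spends all its $h'$ steps in the cell with conditional probability at least $1/2$. Hence the expected number of switches is at most $4EV_i/h'$. The average of this bound over the cells is $O(c)$. The chain rule and data processing now give $\bar d\le Cc/h$.

**Total variation.** Call a time $t$ of the original schedule *rough* if $|\xi_t|+\dots+|\xi_{t+h'}|\ge h/10$. This has probability at most $Ce^{-\kappa h}$. Call a cell *spoiled* if it contains $S_{t-1}$ or $S_t$ for some rough $t$. The expected fraction of spoiled cells is at most $Cche^{-\kappa h}$.

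Suppose that the cell is not spoiled and that no switch aborts. During an upward switch, $|S_t-z|$ stays within $h/10$ of $h/3$. During a downward switch, it stays within $h/10$ of $2h/3$. In these ranges both offsets give the same letter. Between switches, the offset is one only when $|S_t-z|<2h/3$, and zero only when $|S_t-z|>h/3$.

Thus $x'_{S'_t}=x_{S_t}$ at all times of the schedule, and the two sets of readings can be coupled to agree. It follows that $\bar\beta\le Cche^{-\kappa h}$.

Take $h=\lceil C_3\sqrt c\rceil$ with $C_3$ large. Then $\bar\beta\le1/16$, $\bar d=O(\sqrt c)$, and $\Pr(\omega)=\Pr(\omega')=e^{-O(\sqrt c)}$. So $\Gamma\ge ne^{-C\sqrt c}$, and Lemma 9 completes the proof. ∎

## IV. Results for Specific Channels

In the following examples, substitutions are symmetric and occur at any fixed rate in $(0,\,1-1/|\mathcal A|)$.

*Sticky insertions with substitutions.* Let $\xi$ take both values $0$ and $1$, and no others. Each base then dwells in the pore for a geometric time, and each reading may be wrong. This puts the two error modes of [1] into a single channel. All three theorems apply. With feedback, the optimal coverage is $\Theta(\ln n)$, and the optimal equivocation per base is $e^{-\Theta(c)}$.

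*Deletions with substitutions.* Let $\xi$ be geometric on $\{1,2,\dots\}$. A forward run is then a trace from the deletion channel, at any fixed deletion rate in $(0,1)$. For uniform binary sequences, the three modes of access compare as follows.

| Access to the strand | Coverage for exact reconstruction |
|---|---|
| Independent forward reads | more than any power of $\ln n$ ([11] with [8]) |
| Back and forth, fixed schedule | $\Omega(\ln^2n)$ (Theorem 3) |
| Back and forth, with feedback | $\Theta(\ln n)$ (Theorems 1 and 3) |

*Substitutions only.* Let $\xi\equiv1$, so that the position is always known. Theorem 3(i) shows that coverage $\Omega(\ln n)$ is still necessary. Losing track of the position therefore changes only the constant.

## V. Related Research

The question and the exponential law that we establish come from [1]. The sticky model was developed further by Magner, Duda, Szpankowski and Grama [2]. Mao, Diggavi and Kannan [5] gave a nanopore model with random dwell times, skips and backsteps, and studied its information rates. Forward and reverse motion of one molecule was demonstrated by Cherf et al. [3], and feedback-triggered flossing by Liu et al. [4]. We know of no earlier coverage bounds for feedback control with hidden slips.

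Reconstruction from independent reads is the trace reconstruction problem of Batu et al. [6]. For random sequences, Holenstein et al. [7] obtained a polynomial bound at small deletion rates. Subpolynomial bounds are due to Peres and Zhai [12], Holden, Pemantle, Peres and Zhai [13], and Rubinstein [14]. Burudgunte, Valiant and Wang [15] recently proved a quasipolynomial bound for arbitrary sequences. Chase and Peres [19] showed that a constant number of traces gives small edit error on random sequences. The lower bounds [8–11] show that no improvement of these algorithms can reach the coverage of Theorem 1.

Several of our tools come from this literature:

* Aligning to a known prefix and then estimating the next base is the scheme of [7, 12, 13].
* Our matching test is a variant of the block correlation test of [13], which also aligns at two scales.
* Generating functions of mean readings were used in [16, 17]. The extraction of a leading coefficient from values near $1$ follows the approach of Borwein, Erdélyi and Kós [18].
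* The shifted defect in Theorem 3(ii) is a classical hard pair [6, 8].

Guessing first and verifying afterwards goes back to Chernoff's sequential design of experiments [20]. Theorem 3(i) is a standard bound of the kind known for noisy queries [21]. Markers and products of readings are also used in reconstruction from uncontrolled random walks [22, 23].

The additions here are the navigation hierarchy with constant overhead, the readout for step laws with backsteps, the restart from a self-certifying seed, and the lower bound for every fixed schedule.

## VI. Discussion and Conclusion

For i.i.d. sequences and known channels satisfying (A1) and (A2), feedback-controlled rewinding achieves the behavior predicted in [1]. Uncertainty decays exponentially with coverage, and logarithmic coverage gives exact reconstruction from a short adapter. The reason is (4): hard sites are so rare that their mean cost is bounded. A fixed schedule cannot use this fact, because it does not know where the hard sites are.

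Our analysis determines orders of growth, not constants, and we make no claim about computational cost. The model reads one base at a time and has independent step errors, so it does not include every run-length law allowed in [1]. It remains open to find the optimal constant in front of $\ln n$, to treat readings that depend on several neighboring bases, and to decide whether feedback makes the cost polynomial for every sequence.
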